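\RequirePackage{amsmath}
\documentclass{llncs}

\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\title{Optimal Local Coordination Mechanisms for Cost-Sharing in Real-Time Scheduling Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We consider selfish jobs that choose time slots within their windows and share the activation cost $x^d$ of a slot with load $x$. For $0<d<1$, Georgoulaki and Kollias showed that equal sharing has price of anarchy $\Theta(n^{(1-d)/2})$ with $n$ jobs. Their coordination mechanism makes this a constant when all windows have a slot in common, and they left general instances open. We give a mechanism whose pure price of anarchy on general instances is exactly $2^{1-d}$, even for preemptive jobs of arbitrary lengths and weights. For $d>1$ and unit weights, a second mechanism lowers the pure price of anarchy from $d^{\Theta(d)}$ to exactly $(2^d+1)/3$. Both mechanisms are local: a slot sees the jobs that chose it and one short message from each, and it never sees their windows. Both guarantee a pure equilibrium, never run a deficit, and are exactly budget-balanced in equilibrium. We prove that both constants are the best possible for local mechanisms with these properties, already for jobs of unit length and weight.
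\end{abstract}

\section{Introduction}

Cost-sharing games in real-time scheduling were proposed by Tamir \cite{T18} as a model of selfish users who split the energy bill of a server. Each of $n$ jobs picks a time slot between its release time and its deadline, and the jobs in a slot jointly pay for activating it. Georgoulaki and Kollias \cite{GK19} let the activation cost be a function $c(x)=x^d$ of the load $x$. Efficiency is measured by the {\em price of anarchy} (PoA), which compares the cost of the worst pure {\em Nash equilibrium} (NE) with the cost of an optimal schedule.

Splitting each bill equally performs poorly. By \cite{GK19}, its PoA is $\Theta(n^{(1-d)/2})$ for $0<d<1$. For $d>1$ it is $d^{\Theta(d)}$ \cite{AAE05,GK19}, and it exceeds $2$ already for $d=2$. As a remedy, \cite{GK19} studies a {\em coordination mechanism} that knows nothing about the instance and has each job declare a payment along with its slot. This gives PoA $2$ for unit activation costs. For $0<d<1$ it gives PoA at most $2/(1-d^{d/(1-d)})$ if all windows share a slot, but its PoA on general instances is $\Omega(n^{d(1-d)})$. Whether a mechanism of this kind can succeed on general instances is the main open question of that paper.

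We answer this question and determine the best achievable constant. Like the mechanism of \cite{GK19}, our mechanisms are {\em local}: each job sends a message to the slot it chooses, and the slot computes payments with no information about windows or about other slots. For $d<1$ the message is a rank, and a job pays the cost it adds to the jobs ranked before it. The resulting PoA is $2^{1-d}$. For $d>1$ the messages select one of two nearly equal divisions of the bill, and with it the price offered to a newcomer. The resulting PoA is $(2^d+1)/3$. No local mechanism that guarantees a NE and is budget-balanced in equilibrium improves on either value.

\subsection{Related Work}

The closest works are \cite{T18}, \cite{GK19}, and the extended version of the latter by Georgoulaki, Kollias and Tamir \cite{GKT21}. Declared payments are studied for other strategy spaces under the name of resource buying games \cite{GKT20,HP14}. Pourpouneh and Rajabighamchi \cite{PR26} consider a fixed activation cost and a central operator to whom customers report their windows. We are not aware of an earlier local mechanism with PoA independent of $n$ on general instances with $0<d<1$, or with PoA $2^{O(d)}$ for $d>1$. Our preemptive jobs are those of the active time model \cite{CGK14}.

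For $d>1$, equal sharing gives a selfish load balancing game on identical machines \cite{AAE05,CFKKM11}. Coordination mechanisms originate in \cite{CKN04}. The design of cost-sharing protocols with small PoA is studied in \cite{CRV10,FH13} and, for protocols that know the machines but not the jobs, in \cite{CGS24}. In these protocols players choose resources but send no messages.

Several of our ingredients are known. Charging marginal costs along an order is incremental cost-sharing \cite{M99}. Marden and Wierman \cite{MW13} make the order of the users of a resource a state variable, with newcomers placed last, and obtain local budget-balanced designs for submodular welfare maximization. Our rank mechanism uses their pricing idea in a one-shot game, with declared ranks in place of the state. Our contribution there is the tight analysis for concave costs and interval windows. That analysis refines the left and right charging of \cite{GK19} by a discrete form of the classical rising sun covering argument. Our equilibrium construction for $d<1$ is in the spirit of the one of Harks and Peis \cite{HP14} for matroid games. For $d>1$ we use cost-reducing paths \cite{HLLT06} and a dual certificate in the style of \cite{B11}. Fining inconsistent messages is a standard device of Nash implementation \cite{Ma99}.

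\subsection{Summary of Results and Roadmap}

Section \ref{model} defines the games and the class of local mechanisms. Section \ref{concave} treats $0<d<1$. Theorem \ref{concave-main} shows that the rank mechanism has PoA $2^{1-d}$ for arbitrary lengths and weights. It also shows that no local mechanism that guarantees a NE does better, even if budget balance is relaxed by a constant factor. Theorem \ref{concave-general} gives PoA at most $2$ for every increasing, strictly concave cost, and identifies the optimal value for unit weights. Section \ref{convex} treats $d>1$ with unit weights and arbitrary lengths. Theorem \ref{convex-main} shows that the level mechanism has PoA $(2^d+1)/3$ and that no local mechanism that guarantees a NE does better, budget-balanced or not. Each of the two sections ends by constructing equilibria. Section \ref{conclusion} lists open problems.

\section{Preliminaries}\label{model}

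A game has slots $1,\dots,T$, a cost function $c$ with $c(0)=0$, and $n$ jobs, whose identities are distinct positive integers. Job $j$ has a {\em window} $W_j$, which is a set of consecutive slots, an integer {\em length} $1\le p_j\le|W_j|$, and a {\em weight} $w_j>0$. An {\em assignment} $s$ gives each job a set $s_j\subseteq W_j$ of $p_j$ slots, not necessarily consecutive. The loads and the total cost are
\[ l_t(s)=\sum_{j:\,t\in s_j}w_j \qquad\text{and}\qquad C(s)=\sum_{t=1}^T c(l_t(s)). \]
The model of \cite{GK19} is the case of {\em unit jobs}, $p_j=w_j=1$.

A {\em local mechanism} for $c$ consists of a set of messages and a payment rule. Job $j$ chooses $s_j$ and one message for each slot in $s_j$. Its payment at slot $t$ lies in $[0,\infty]$ and is a function of $t$ and of the identities, weights and messages of the jobs that chose $t$. Each job minimizes the sum of its payments. A NE is a pure strategy profile in which no job can lower this sum by changing its own slots and messages. The PoA of a mechanism on a class of games is the supremum of $C(s)/C(s^*)$ over games in the class, equilibrium assignments $s$, and optimal assignments $s^*$.

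A mechanism is {\em stable} on a class if every game in the class has a NE. It is {\em $\beta$-balanced} if in every NE each slot $t$ collects between $c(l_t(s))$ and $\beta c(l_t(s))$, and {\em budget-balanced} if this holds with $\beta=1$. Equal sharing is a local mechanism with a single message. The mechanism of \cite{GK19} is also local, with an infinite payment standing for not being processed. Our own mechanisms process every job, use finite payments, and ignore both identities and the index $t$. Our lower bounds need stability, and balance where it is assumed, only on games with unit jobs.

For a unit job $j$, let $q_j(t)$ be the infimum, over all messages, of the payment of $j$ when it is alone in slot $t$. All our lower bounds rely on the following observation.

\begin{lemma}\label{extension}
Fix a local mechanism and a NE of a game with unit jobs. The profile remains a NE if an empty slot $v$ is added to the windows of any jobs $j$ that pay at most $q_j(v)$. If the mechanism is stable and $\beta$-balanced, then $c(1)\le q_j(t)\le\beta c(1)$ for all $j$ and $t$.
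\end{lemma}
\begin{proof}
Payments do not depend on windows, and each new deviation of $j$ costs at least $q_j(v)$. For the second claim, take the game whose only job is $j$, with window $\{t\}$. It has a NE, and in it $j$ pays exactly $q_j(t)$.\qed
\end{proof}

\section{Coordination Mechanism for Decreasing Cost Shares: $d<1$}\label{concave}

Throughout this section, $c$ is increasing and strictly concave on $[0,\infty)$, and lengths and weights are arbitrary. The marginal cost
\[ \delta_j(a)=c(a+w_j)-c(a) \]
of job $j$ is then strictly decreasing in $a$, with $\delta_j(0)=c(w_j)>0$.

In the {\em rank mechanism}, a message is a positive integer, called a rank. Suppose that $m$ jobs choose slot $t$. The rank of one of them is {\em valid} if it is at most $m$ and no other job declares it at $t$. If the rank of $j$ is valid, let $a_{jt}$ be the total weight of the jobs at $t$ with smaller valid ranks. Then $j$ pays $\delta_j(a_{jt})$. If its rank is invalid, $j$ pays the fine $2c(w_j)$.

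The payments of the jobs with valid ranks telescope to the cost of their total weight. As $c$ is subadditive, a slot never runs a deficit. When all ranks are valid it collects exactly its cost, so the next lemma shows that the mechanism is budget-balanced.

\begin{lemma}\label{rank-nash}
A profile of the rank mechanism is a NE if and only if all ranks are valid and
\begin{equation}\label{rank-condition}
l_u(s)\le a_{jt}\qquad\text{for all jobs } j,\ t\in s_j,\ u\in W_j\setminus s_j.
\end{equation}
\end{lemma}
\begin{proof}
Suppose that $j$ has an invalid rank in a slot with $m$ jobs. The other $m-1$ jobs leave some rank in $\{1,\dots,m\}$ undeclared. By taking it, $j$ lowers its payment there from $2c(w_j)$ to at most $c(w_j)$. Hence all ranks are valid in a NE.

Now let all ranks be valid, and fix the strategies of the jobs other than $j$. At $t\in s_j$, the only valid rank for $j$ is its current one, so its lowest payment there is $\delta_j(a_{jt})$. At a slot $u\in W_j\setminus s_j$ holding $m\ge0$ jobs, its only valid rank is $m+1$, so its lowest payment there is $\delta_j(l_u(s))$. Payments add up over slots. Thus $j$ plays a best response exactly when $\delta_j(a_{jt})\le\delta_j(l_u(s))$ for all such $t$ and $u$, which is \eqref{rank-condition}.\qed
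\end{proof}

\subsection{Monomial Activation Costs}

\begin{theorem}\label{concave-main}
Let $c(x)=x^d$ with $0<d<1$. On games with arbitrary lengths and weights, the PoA of the rank mechanism is exactly $2^{1-d}$. For every constant $\beta\ge1$, every stable $\beta$-balanced local mechanism has PoA at least $2^{1-d}$, even on unit jobs.
\end{theorem}

The upper bound is Lemma \ref{concave-upper} and the lower bound is Lemma \ref{concave-lower}. The latter applies to the rank mechanism itself, which is stable by Theorem \ref{rank-existence}.

For unit jobs the upper bound has a short explanation. Consider the jobs that the optimum places in slot $t$. By \eqref{rank-condition}, those that a NE places at or after $t$ have pairwise distinct ranks, so if there are $a$ of them they pay at most $c(a)$ in total. The $b$ jobs placed before $t$ likewise pay at most $c(b)$, while the optimum pays $c(a+b)$. Longer jobs have no single optimal slot to be charged to, so we compare the two assignments through a counting lemma instead.

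Let $A$ and $X$ be sets of slots. An interval $I$ of slots {\em supports} $u\in A$ with respect to $(A,X)$ if $u$ is the first or last slot of $I$ and $|A\cap I|\le|X\cap I|$.

\begin{lemma}\label{support}
With respect to any pair $(A,X)$:
\begin{enumerate}
\item[(i)] at most $2|X|$ elements of $A$ are supported by some interval;
\item[(ii)] if $A$ is contained in an interval $W$, then at least $\min\{|A|,|X\cap W|\}$ elements of $A$ are supported by intervals contained in $W$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $R$ be the set of $u\in A$ that are supported by an interval starting at $u$. Choose such an interval $I_1$ for the smallest element of $R$, then such an interval $I_2$ for the smallest element of $R$ after $I_1$, and so on. These intervals are disjoint and cover $R$. Therefore
\[ |R|\le\sum_i|A\cap I_i|\le\sum_i|X\cap I_i|\le|X|. \]
The same bound holds for the elements $u$ supported by an interval ending at $u$.

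(ii) Put $Y=X\cap W$. Each $u\in A\cap Y$ is supported by $\{u\}$. Color $A\setminus Y$ red and $Y\setminus A$ blue. Call the set of slots strictly between two successive colored slots a {\em gap}. Initially every gap contains as many elements of $A$ as of $X$.

While both colors are present, pick two successive colored slots of different colors and erase their colors. A gap created by this step is the union of three old gaps and the two erased slots, so it again contains as many elements of $A$ as of $X$. The same is true of the interval formed by the two erased slots and the gap between them. This interval lies in $W$ and supports the erased red slot. The number of supported elements found in this way is
\[ |A\cap Y|+\min\{|A\setminus Y|,|Y\setminus A|\}=\min\{|A|,|Y|\}, \]
as claimed.\qed
\end{proof}

\begin{lemma}\label{truncation}
Let $s$ be the assignment of a NE of the rank mechanism and let $s^*$ be any assignment. For every real $k>0$,
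\[ \sum_t\min\{l_t(s),k\}\le\sum_t\min\{l_t(s^*),2k\}. \]
\end{lemma}
\begin{proof}
Let $X=\{t:l_t(s^*)>2k\}$. We view each pair $(j,t)$ with $t\in s_j$ as a {\em piece} that occupies the heights $[a_{jt},a_{jt}+w_j)$ of slot $t$. The pieces of slot $t$ partition $[0,l_t(s))$. The left side of the claim is therefore the total measure of the parts of pieces that lie below height $k$. Call $(j,t)$ {\em good} if some interval contained in $W_j$ supports $t$ with respect to $(s_j,X)$, and {\em bad} otherwise.

By Lemma \ref{support}(ii), job $j$ has at least $\min\{p_j,|X\cap W_j|\}\ge|s_j^*\cap X|$ good pieces, and so at most $|s^*_j\setminus X|$ bad ones. The total measure of the bad pieces is thus at most
\[ \sum_j w_j\,|s_j^*\setminus X|=\sum_{t\notin X}l_t(s^*). \]

Next fix a height $h\ge0$ and let $S_h=\{t:l_t(s)>h\}$. Suppose that the piece occupying height $h$ in a slot $t\in S_h$ is a good piece $(j,t)$, with supporting interval $I\subseteq W_j$. Since $a_{jt}\le h$, condition \eqref{rank-condition} gives $S_h\cap W_j\subseteq s_j$. Hence
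\[ |S_h\cap I|\le|s_j\cap I|\le|X\cap I|, \]
so $I$ also supports $t$ with respect to $(S_h,X)$. By Lemma \ref{support}(i), at most $2|X|$ slots have a good piece at height $h$. Integrating over $h\in[0,k)$ shows that the good pieces contribute at most $2k|X|$. Altogether,
\[ \sum_t\min\{l_t(s),k\}\le 2k|X|+\sum_{t\notin X}l_t(s^*)=\sum_t\min\{l_t(s^*),2k\}, \]
which is the claim.\qed
\end{proof}

\begin{lemma}\label{concave-upper}
Let $s$ and $s^*$ be as in Lemma \ref{truncation}. Every nondecreasing concave function $\phi$ with $\phi(0)=0$ satisfies
\[ \sum_t\phi(l_t(s))\le\sum_t 2\,\phi\bigl(l_t(s^*)/2\bigr). \]
In particular, $C(s)\le2^{1-d}C(s^*)$ when $c(x)=x^d$ with $0<d<1$.
\end{lemma}
\begin{proof}
Let $x_1<\dots<x_m$ be the positive numbers among all $l_t(s)$ and all $l_t(s^*)/2$, and let $x_0=0$. Put $\sigma_i=(\phi(x_i)-\phi(x_{i-1}))/(x_i-x_{i-1})$ for $1\le i\le m$, and $\sigma_{m+1}=0$. The numbers $\alpha_i=\sigma_i-\sigma_{i+1}$ are nonnegative, and
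\[ \phi(x)=\sum_{i=1}^m\alpha_i\min\{x,x_i\}\qquad\text{for }x\in\{x_0,\dots,x_m\}. \]
Applying Lemma \ref{truncation} with each $k=x_i$ gives
\[ \sum_t\phi(l_t(s))\le\sum_{i=1}^m\alpha_i\sum_t2\min\{l_t(s^*)/2,x_i\}=\sum_t2\,\phi\bigl(l_t(s^*)/2\bigr). \]
The last statement follows from $2(x/2)^d=2^{1-d}x^d$.\qed
\end{proof}

\begin{lemma}\label{concave-lower}
For $c(x)=x^d$ with $0<d<1$ and any constant $\beta\ge1$, every stable $\beta$-balanced local mechanism has PoA at least $2^{1-d}$ on unit jobs.
\end{lemma}
\begin{proof}
Take $a$ jobs with window $\{1\}$ and $a$ jobs with window $\{3\}$, and fix a NE. Each of the two occupied slots collects at most $\beta a^d$, so at most $\beta a^d$ of its jobs pay more than $c(1)=1$. Add slot $2$ to the window of every job that pays at most $1$. By Lemma \ref{extension} the profile is still a NE, and its cost is $2a^d$. Moving all jobs with enlarged windows to slot $2$ gives an assignment of cost at most $(2a)^d+2(\beta a^d)^d$. Since $d^2<d$, the ratio of these two quantities tends to $2^{1-d}$ as $a\to\infty$.\qed
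\end{proof}

\begin{remark}
For $c(x)=\sqrt{x}$, equal sharing and the mechanism of \cite{GK19} both have PoA $\Omega(n^{1/4})$, and \cite{GK19} obtains the bound $4$ when all windows share a slot. The rank mechanism guarantees $\sqrt2$ on every instance.
\end{remark}

\subsection{Strictly Concave Activation Costs}

The analysis is not tied to monomials. Define
\[ \kappa(c)=\sup_{l=1,2,\dots}\frac{c(\lfloor l/2\rfloor)+c(\lceil l/2\rceil)}{c(l)}. \]

\begin{theorem}\label{concave-general}
For every increasing, strictly concave $c$, the PoA of the rank mechanism is at most $2$. On games with unit weights it equals $\kappa(c)$. Every stable budget-balanced local mechanism has PoA at least $\kappa(c)$, even on unit jobs.
\end{theorem}
\begin{proof}
Lemma \ref{concave-upper} with $\phi=c$ gives the bound $2$. For unit weights, let $\phi$ interpolate $c$ linearly between consecutive integers. Then $2\phi(l/2)=c(\lfloor l/2\rfloor)+c(\lceil l/2\rceil)$ for every integer $l\ge0$, and the lemma gives the bound $\kappa(c)$.

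For the lower bound, the term $l=1$ of $\kappa(c)$ equals $1$, so let $l\ge2$, $a=\lfloor l/2\rfloor$ and $b=\lceil l/2\rceil$. Take $a$ unit jobs with window $\{1,\dots,a+1\}$ and $b$ unit jobs with window $\{a+3,\dots,a+b+3\}$, and fix a NE. Each window contains an empty slot, and $q_j(t)=c(1)$ for all $j$ and $t$. So every job pays at most $c(1)$. By Lemma \ref{extension}, the profile remains a NE when slot $a+2$ is added to all windows. Its cost is at least $c(a)+c(b)$ by subadditivity, whereas placing all jobs in slot $a+2$ costs $c(l)$. This bound applies to the rank mechanism by the next theorem.\qed
\end{proof}

It remains to show that the rank mechanism is stable.

\begin{theorem}\label{rank-existence}
For increasing, strictly concave $c$ and arbitrary lengths and weights, the rank mechanism has a NE, which can be found in time polynomial in $T$ and the size of the input.
\end{theorem}
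\begin{proof}
Start with all sets $s_j$ empty and all slots {\em active}. At any time, let $B_j$ consist of $s_j$ and the active slots of $W_j$. While some slot is active, take an active slot $t$ of least current load and proceed as follows.
\begin{itemize}
\item If some job $j$ has $|B_j|=p_j$ and $t\in B_j\setminus s_j$, add $t$ to $s_j$ for one such job, and give it the smallest unused rank at $t$.
\item Otherwise, deactivate $t$.
\end{itemize}
A step of the first kind changes no set $B_j$. A step of the second kind removes one slot from some of these sets, and only from sets with $|B_j|>p_j$. So each $B_j$ can only shrink, it always has at least $p_j$ elements, and it never changes once it has exactly $p_j$. A job receives slots only after this point. The procedure therefore stops within $T+\sum_jp_j$ steps. At the end $s_j=B_j\ne\emptyset$, so every job has received a slot and $|s_j|=p_j$. All ranks are valid.

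Consider the step in which $j$ receives slot $t$. The load of $t$ just before this step is $a_{jt}$, and $B_j$ already equals the final set $s_j$. Any slot $u\in W_j$ outside this set was therefore deactivated earlier. When that happened, $t$ was active, so the load of $u$ was at most the load of $t$, which was at most $a_{jt}$. The load of $u$ never changed afterwards. This proves \eqref{rank-condition}, and Lemma \ref{rank-nash} applies.\qed
\end{proof}

\section{Coordination Mechanism for Increasing Cost Shares: $d>1$}\label{convex}

In this section $c(x)=x^d$ with $d>1$, all weights equal $1$, and lengths are arbitrary. Let $f(l)=l^{d-1}$ be the equal share at load $l$, so that $f(0)=0$ and $f(1)=1$.

The bad equilibria of equal sharing contain long chains of slots along which the load drops by one at each step. We break these chains by giving each slot a {\em level}, which is either its load or its load plus one. A newcomer pays $f$ of the level. The jobs in a slot may choose the higher level, but then all except one of them pay slightly more than $f$ of the load, and those jobs will leave for any slot of lower level that is open to them.

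For $l\ge1$ let $\varepsilon_l=\min\{f(l+1)-f(l),\,f(l)-f(l-1)\}/l$. Then
\begin{equation}\label{order}
f(l-1)<f(l)-(l-1)\varepsilon_l\le f(l)<f(l)+\varepsilon_l\le f(l+1).
\end{equation}
The messages of the {\em level mechanism} are $\mathsf{guest}$ and, for each integer $k\ge1$, three messages $k^{=}$, $k^{-}$, $k^{+}$ of {\em index} $k$. A group of exactly $k\ge1$ jobs in a slot is {\em settled at level $k$} if all of them send $k^=$. It is {\em settled at level $k+1$} if one of them sends $k^-$ and the other $k-1$ send $k^+$. A slot with $l\ge1$ jobs charges them as follows.
\begin{enumerate}
\item If the $l$ jobs are settled, a job pays $f(l)$ for the message $l^=$, $f(l)+\varepsilon_l$ for $l^+$, and $f(l)-(l-1)\varepsilon_l$ for $l^-$.
\item Otherwise, a job that sends $\mathsf{guest}$ while the other $l-1\ge1$ jobs are settled at level $\lambda$ pays the {\em guest price} $f(\lambda)$. Every other job pays a fine, which is $c(l)$ if it sends $l^=$ and $2c(l)$ if it does not.
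\end{enumerate}
In the first case the slot collects exactly $c(l)$. In the second case at least one job is fined, because a settled group contains no guest. So there is never a deficit.

Call a slot settled if it is empty or the group of all its jobs is settled. Write $\lambda_t$ for the level of a settled slot $t$, with $\lambda_t=1$ if $t$ is empty. For a job $j$ in a settled slot $t$ of load $l$, put $\mu_{jt}=l+1$ if $j$ sends $l^+$, and $\mu_{jt}=l$ otherwise. Then $\mu_{jt}\le\lambda_t$, and by \eqref{order} the payment of $j$ at $t$ lies in the interval $(f(\mu_{jt}-1),f(\mu_{jt})]$. The next lemma describes the equilibria and shows that the mechanism is budget-balanced.

\begin{lemma}\label{level-nash}
A profile of the level mechanism is a NE if and only if all slots are settled and
\begin{equation}\label{level-condition}
\mu_{jt}\le\lambda_u\qquad\text{for all jobs } j,\ t\in s_j,\ u\in W_j\setminus s_j.
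\end{equation}
\end{lemma}
\begin{proof}
An unsettled slot with $l$ jobs contains a job that pays $2c(l)$. Indeed, if one job pays the guest price, then the messages of the others have index $l-1$, and any of them qualifies. If no job pays the guest price, then all are fined, and not all send $l^=$. By switching to $l^=$, such a job lowers its payment to $c(l)$ or $f(l)$. Hence all slots are settled in a NE.

Now let all slots be settled, and fix the strategies of the jobs other than $j$. Consider $t\in s_j$, with load $l$. If $l=1$, then $j$ pays $1$ and no message costs less. If $l\ge2$, the other $l-1$ jobs use index $l$, so they are not settled on their own and the guest price is unavailable. Their messages also determine the only message of $j$ that settles the slot. Any other message incurs a fine of at least $c(l)$, which is at least the current payment of $j$. So $j$ already pays the least possible at $t$.

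Consider $u\in W_j\setminus s_j$, with load $l$. If $l=0$, the lowest payment of $j$ at $u$ is $1=f(\lambda_u)$. If $l\ge1$, the jobs at $u$ use index $l$, so the slot is unsettled once $j$ joins. Then $j$ pays either $f(\lambda_u)$ as a guest or a fine of at least $c(l+1)\ge f(\lambda_u)$.

Thus $j$ plays a best response exactly when each of its current payments is at most $f(\lambda_u)$ for every $u\in W_j\setminus s_j$. Its payment at $t$ lies in $(f(\mu_{jt}-1),f(\mu_{jt})]$ and $f$ is increasing, so this is equivalent to \eqref{level-condition}.\qed
\end{proof}

\begin{theorem}\label{convex-main}
Let $c(x)=x^d$ with $d>1$. On games with unit weights and arbitrary lengths, the PoA of the level mechanism is exactly $(2^d+1)/3$. Every stable local mechanism, budget-balanced or not, has PoA at least $(2^d+1)/3$, even on unit jobs.
\end{theorem}

The two bounds are Lemmas \ref{convex-upper} and \ref{convex-lower}. The second applies to the level mechanism, which is stable by Theorem \ref{level-existence}.

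\begin{lemma}\label{convex-upper}
Let $\rho=(2^d+1)/3$. If $s$ is the assignment of a NE of the level mechanism and $s^*$ is any assignment, then $C(s)\le\rho\,C(s^*)$.
\end{lemma}
\begin{proof}
Write $\Delta_k=c(k)-c(k-1)$, an increasing sequence with $\Delta_1=1$. We have $\rho>1$, $c(2)=3\rho-1$ and $\Delta_2=3\rho-2$. Define
\[ g(1)=\rho,\qquad g(2)=2\rho-1,\qquad g(\lambda)=\rho\,\Delta_{\lambda-1}\quad(\lambda\ge3). \]
The function $g$ is increasing, since $g(2)-g(1)=\rho-1$ and $g(3)-g(2)=(3\rho-1)(\rho-1)$.

For each job $j$, take a bijection from $s_j$ to $s_j^*$ that fixes $s_j\cap s^*_j$. If it maps $t$ to $u$, then $\mu_{jt}\le\lambda_u$. This holds by definition when $u=t$, and by \eqref{level-condition} otherwise. With $G_t=\sum_{j:\,t\in s_j}g(\mu_{jt})$, summing over all jobs gives
\begin{equation}\label{dual-sum}
\sum_tG_t\le\sum_tl_t(s^*)\,g(\lambda_t).
\end{equation}
Let $H(\lambda)$ be the maximum of $kg(\lambda)-\rho c(k)$ over integers $k\ge0$. It suffices to prove that every slot satisfies
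\begin{equation}\label{slot-bound}
G_t-c(l_t(s))\ge H(\lambda_t).
\end{equation}
Indeed, \eqref{slot-bound}, \eqref{dual-sum} and the definition of $H$ then give, in this order,
\[ C(s)\le\sum_t\bigl(G_t-H(\lambda_t)\bigr)\le\sum_t\bigl(l_t(s^*)g(\lambda_t)-H(\lambda_t)\bigr)\le\rho\,C(s^*). \]

Passing from $k-1$ to $k$ changes $kg(\lambda)-\rho c(k)$ by $g(\lambda)-\rho\Delta_k$, which decreases in $k$. Since $g(1)=\rho\Delta_1\le g(2)\le\rho\Delta_2$, we get $H(1)=0$ and $H(2)=g(2)-\rho=\rho-1$. For $\lambda\ge3$, the maximum is attained at both $k=\lambda-2$ and $k=\lambda-1$.

Fix a slot $t$ with load $l$ and level $\lambda$. Then $G_t=0$ if $l=0$, $G_t=lg(l)$ if $\lambda=l$, and $G_t=(l-1)g(l+1)+g(l)$ if $\lambda=l+1\ge2$. The following table verifies \eqref{slot-bound} for $l\le2$.
\[
\begin{array}{c|c|c|c|c|c}
(l,\lambda) & \ (0,1)\ & \ (1,1)\ & \ (1,2)\ & \ (2,2)\ & (2,3)\\ \hline
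G_t-c(l)\ & 0 & \rho-1 & \rho-1 & \rho-1 & \ g(3)-\rho\\
H(\lambda) & 0 & 0 & \rho-1 & \rho-1 & \ g(3)-\rho
\end{array}
\]
For $l\ge3$ and either value of $\lambda$, the maximum $H(\lambda)$ is attained at $k=l-1$, and $G_t=(l-1)g(\lambda)+g(l)$. Hence
\[ G_t-c(l)-H(\lambda)=g(l)+\rho\,c(l-1)-c(l)=l^d\bigl(\rho\,\psi(1/l)-1\bigr), \]
where $\psi(y)=2(1-y)^d-(1-2y)^d$. On $[0,1/3]$ we have
\[ \psi'(y)=2d\bigl((1-2y)^{d-1}-(1-y)^{d-1}\bigr)\le0, \]
so it is enough to check that $\rho\,\psi(1/3)\ge1$. This holds because
\begin{align*}
3^{d+1}\bigl(\rho\,\psi(1/3)-1\bigr)&=(2^d+1)(2^{d+1}-1)-3^{d+1}\\
&=2\cdot4^d-3\cdot3^d+2^d-1=2\Delta_4-\Delta_3-\Delta_1\ge0.
\end{align*}
So \eqref{slot-bound} holds for every slot.\qed
\end{proof}

\begin{lemma}\label{convex-lower}
For $c(x)=x^d$ with $d>1$, every stable local mechanism has PoA at least $(2^d+1)/3$ on games with three unit jobs.
\end{lemma}
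\begin{proof}
For each of nine job identities $j$, choose a slot in $\{1,2,3,4\}$ at which $q_j$ is largest. Three of the identities choose the same slot $v$. Let $P=\{v+1,v+2\}$ if $v\le2$ and $P=\{v-2,v-1\}$ otherwise. Then $P\cup\{v\}$ is an interval within $\{1,2,3,4\}$. Take the game in which these three jobs all have window $P$, and fix a NE. Its cost is $2^d+1$ or $3^d$, and so at least $2^d+1$.

Some job $j$ pays at most $q_j(t)$ for some $t\in P$. If the loads are $2$ and $1$, this holds for the job that is alone, since it could change its message. If the loads are $3$ and $0$, it holds for every job, with $t$ the empty slot. By the choice of $v$, this job pays at most $q_j(v)$. Lemma \ref{extension} shows that the profile remains a NE when $v$ is added to its window. In the new game the three jobs can use three different slots, at total cost $3$.\qed
\end{proof}

\begin{remark}
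For $c(x)=x^2$ and unit weights, the level mechanism has PoA $5/3$, while equal sharing has PoA at least $706/352>2$ \cite{GK19}.
\end{remark}

Finally, the level mechanism is stable, and it can sustain any optimal schedule.

\begin{theorem}\label{level-existence}
For $c(x)=x^d$ with $d>1$, unit weights and arbitrary lengths, every optimal assignment $s^*$ is the assignment of some NE of the level mechanism.
\end{theorem}
\begin{proof}
Draw an arc from slot $t$ to slot $u$ if some job $j$ has $t\in s^*_j$ and $u\in W_j\setminus s_j^*$. Suppose that a simple path leads from $t$ to $u\ne t$. For each of its arcs, move a job that defines the arc from its tail to its head. The result is an assignment even if a job defines several arcs, because such a job gives up distinct slots that it used and takes equally many distinct slots that it did not use. The load of $t$ falls by one, the load of $u$ rises by one, and no other load changes. As $s^*$ is optimal and $c$ is strictly convex, it follows that $l_t(s^*)\le l_u(s^*)+1$.

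Let $\lambda_u$ be the maximum of $1$ and the loads of all slots from which $u$ is reachable, including $u$ itself. Then $\lambda_u\in\{l_u(s^*),l_u(s^*)+1\}$, and $\lambda_u=1$ if $u$ is empty. We can therefore choose messages that settle every slot $u$ at level $\lambda_u$. If $t\in s_j^*$ and $u\in W_j\setminus s^*_j$, there is an arc from $t$ to $u$, so $\mu_{jt}\le\lambda_t\le\lambda_u$. By Lemma \ref{level-nash}, the profile is a NE.\qed
\end{proof}

\section{Conclusion and Open Problems}\label{conclusion}

For the unit jobs of \cite{GK19}, the best PoA of a stable budget-balanced local mechanism is now known for every monomial cost: it is $2^{1-d}$ for $0<d<1$ and $(2^d+1)/3$ for $d>1$. (For $d=1$ all assignments cost the same.) Both values persist for preemptive jobs of arbitrary lengths, and the first also for arbitrary weights.

Our guarantees concern pure equilibria. We prove nothing about mixed equilibria or about the convergence of best-response dynamics, and both deserve study. Away from equilibrium our mechanisms may collect a surplus, as does the mechanism of \cite{GK19}, and we do not know the best PoA when exact balance is required in every profile. Other open cases are weighted jobs with $d>1$, non-preemptive jobs, and mechanisms that may see the windows of the jobs in a slot, to which our lower bounds do not apply.

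\begin{thebibliography}{99}

\bibitem{AAE05}
B.~Awerbuch, Y.~Azar, and A.~Epstein. The price of routing unsplittable flow. In {\em STOC}, 2005.

\bibitem{B11}
V.~Bil\`o. A unifying tool for bounding the quality of non-cooperative solutions in weighted congestion games. arXiv:1110.5439, 2011.

\bibitem{CFKKM11}
I.~Caragiannis, M.~Flammini, C.~Kaklamanis, P.~Kanellopoulos, and L.~Moscardelli. Tight bounds for selfish and greedy load balancing. {\em Algorithmica}, 61:606--637, 2011.

\bibitem{CGK14}
J.~Chang, H.~N. Gabow, and S.~Khuller. A model for minimizing active processor time. {\em Algorithmica}, 70, 2014.

\bibitem{CRV10}
H.-L. Chen, T.~Roughgarden, and G.~Valiant. Designing network protocols for good equilibria. {\em SIAM Journal on Computing}, 39, 2010.

\bibitem{CGS24}
G.~Christodoulou, V.~Gkatzelis, and A.~Sgouritsa. Resource-aware cost-sharing methods for scheduling games. {\em Operations Research}. doi:10.1287/opre.2023.2434.

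\bibitem{CKN04}
G.~Christodoulou, E.~Koutsoupias, and A.~Nanavati. Coordination mechanisms. In {\em ICALP}, 2004.

\bibitem{FH13}
P.~von Falkenhausen and T.~Harks. Optimal cost sharing for resource selection games. {\em Mathematics of Operations Research}, 38(1):184--208, 2013.

\bibitem{GK19}
E.~Georgoulaki and K.~Kollias. On the price of anarchy of cost-sharing in real-time scheduling systems. In {\em WINE}, 2019. arXiv:1907.05926.

\bibitem{GKT20}
E.~Georgoulaki, K.~Kollias, and T.~Tamir. Equilibrium inefficiency in resource buying games with load-dependent costs. In {\em SAGT}, 2020.

\bibitem{GKT21}
E.~Georgoulaki, K.~Kollias, and T.~Tamir. Equilibrium inefficiency and computation in cost-sharing games in real-time scheduling systems. {\em Algorithms}, 14(4), 2021.

\bibitem{HP14}
T.~Harks and B.~Peis. Resource buying games. {\em Algorithmica}, 70, 2014.

\bibitem{HLLT06}
N.~J.~A. Harvey, R.~E. Ladner, L.~Lov\'asz, and T.~Tamir. Semi-matchings for bipartite graphs and load balancing. {\em Journal of Algorithms}, 59, 2006.

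\bibitem{MW13}
J.~R. Marden and A.~Wierman. Overcoming the limitations of utility design for multiagent systems. {\em IEEE Transactions on Automatic Control}, 58, 2013.

\bibitem{Ma99}
E.~Maskin. Nash equilibrium and welfare optimality. {\em Review of Economic Studies}, 66, 1999.

\bibitem{M99}
H.~Moulin. Incremental cost sharing: Characterization by coalition strategy-proofness. {\em Social Choice and Welfare}, 16, 1999.

\bibitem{PR26}
M.~Pourpouneh and F.~Rajabighamchi. Cost sharing with hidden time flexibility. arXiv:2609.27623, 2026.

\bibitem{T18}
T.~Tamir. Cost-sharing games in real-time scheduling systems. In {\em WINE}, 2018.

\end{thebibliography}

\end{document}
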